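\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\Ent{{\mathcal{H}}}
\def\h{{\mathbb{H}}}
\def\D{{\mathcal{D}}}
\def\Ren{{\mathcal{R}}}
\def\B{{\mathcal{B}}}
\def\LC{{\mathcal{LC}}}
\def\Id{{\mathrm{Id}}}
\def\HS{{\mathrm{HS}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\law}{law}
\newenvironment{keywords}{\begin{center}\begin{small}\textbf{Index Terms.}}{\end{small}\end{center}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{On Dimension-Free Convergence of Entropy and Divergence for Isotropic Log-Concave Sources}
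\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence of entropy and divergence is studied for log-concave
probability measures on $\R^k$, with $k$ allowed to grow. Let $w$ be the
quadratic Wasserstein distance divided by $\sqrt{k}$, and $\Ren$ the
R\'enyi divergence of order $1/2$. For any two isotropic log-concave
measures it is shown that $cw^2\leq\Ren/k\leq Cw^{2/3}$, and that their
differential entropies differ by at most $Ckw^{2/3}$. The constants are
universal, the exponents are optimal, and nothing is assumed about
smoothness or supports. The lower bound gives Talagrand's transportation
inequality for every such pair, without subgaussian tails. It follows
that, in this class, convergence per letter in mean square, in variation
and in R\'enyi divergence of order $1/2$ are equivalent, and that each
implies convergence of entropy per letter. Isotropy may be relaxed to a
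common mean and bounds on the covariances. The upper bounds use the
slicing theorem of Klartag and Lehec, and the lower bound uses the recent
resolution of the Kannan-Lov\'asz-Simonovits conjecture.
\end{abstract}

\begin{keywords}
Shannon entropy, log-concave sources, Wasserstein distance, convergence in
variation, Kullback-Leibler and R\'enyi divergences, Talagrand's inequality
\end{keywords}

\section{Introduction}\label{intro}

Weak convergence of probability measures does not force their
differential entropies to converge. Piera and Parada \cite{PP} asked what
must be added, and answered with an equivalence. Suppose that the limit
has a bounded and continuous log-density, and that the log-densities of
the approximating measures are uniformly bounded. Then three things are
the same: weak convergence together with convergence of entropy,
convergence in Kullback-Leibler divergence, and convergence in variation
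\cite[Corollary 3.1]{PP}. Related conditions appear in \cite{GH}, and
they are unified through uniform integrability in \cite{God}.

These results concern a fixed space, whereas information theory deals
mostly with long blocks. The laws of $k$ letters from two different
ergodic sources become mutually singular as $k$ grows, however close the
sources are. Entropies, divergences and distances must then be measured
per letter, and an estimate is useful only if its constants are free of
$k$. As stressed in \cite{PP}, progress has to come from the structure of
the measures being compared. The structure used here is log-concavity. It
covers Gaussian, Laplace, exponential and uniform laws, and is preserved
by linear filtering, addition of independent log-concave noise, and
conditioning on convex constraints.

The aim of this paper is to prove the dimension-free form of the above
equivalence for log-concave measures. Let $\mu$ and $\nu$ have log-concave
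densities $f$ and $g$ on $\R^k$, and suppose for now that both are
isotropic, i.e., centered with identity covariance. Write $W$ for their
quadratic Wasserstein distance, $w=W/\sqrt{k}$, and $\Ent$ for
differential entropy. We show that, with universal constants $c$ and $C$,
\begin{equation}\label{main}
 c\,w^2\;\leq\;-\frac{2}{k}\log\int\sqrt{fg}\,dx\;\leq\;C\,w^{2/3},
 \qquad
 \frac{|\Ent[\mu]-\Ent[\nu]|}{k}\leq C\,w^{2/3}.
\end{equation}
All three exponents are optimal. We also show that $\mu$ and $\nu$ can be
coupled so that, on average, all but a fraction $Cw^{1/3}$ of the
coordinates are exactly equal. The middle term of the first chain is the
R\'enyi divergence of order $1/2$ per letter. It takes the place of the
Kullback-Leibler divergence, which may be infinite for arbitrarily close
measures with different supports. In particular, one sample suffices to
tell $\mu$ from $\nu$ with error probability at most $e^{-ckw^2}$.

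The closest earlier work is that of Meckes and Meckes \cite{MM}. They
compared weak convergence and convergence in variation for isotropic
log-concave measures, and also convergence in relative entropy when the
limit is Gaussian. Their bounds depend on the dimension and do not give
per-letter comparisons. Dimension-free continuity of entropy in $w$ is
known under a bound on the Fisher information \cite{OV} or on the gradient
of the log-density \cite{PW}, both of which exclude even the uniform law
on a cube. For general isotropic log-concave measures, the slicing theorem
\cite{KL} amounts to saying that the entropy per letter is bounded
\cite{BM}. The second inequality in (\ref{main}) says that it is
uniformly H\"older continuous.

The lower bound in (\ref{main}) implies $W^2\leq C\D[\nu||\mu]$, with $\D$
the Kullback-Leibler divergence. Talagrand \cite{Tal} proved this
inequality for Gaussian $\mu$ and arbitrary $\nu$. It holds under a
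logarithmic Sobolev inequality \cite{OV}, and such an inequality has
recently been announced for all subgaussian log-concave measures
\cite{OAI}. For arbitrary $\nu$ it is false when $\mu$ has exponential
tails. What remains true then is an inequality whose transportation cost
is linear at long range \cite{BGL,CE}, and for fixed $w$ this yields a
divergence of order $\sqrt{k}$ only. We obtain order $k$ by using the
log-concavity of both measures.

Two deep results are used as black boxes. The upper bounds in
(\ref{main}) rest on the slicing theorem. The lower bound rests on the
Kannan-Lov\'asz-Simonovits (KLS) inequality, proved in a 2026 preprint of
Bizeul, Klartag and Lehec \cite{BKL}. We keep the dependence on both
constants explicit. With the earlier published bound of Klartag
\cite{Kla} in place of \cite{BKL}, the lower bound holds up to a factor of
order $\log k\,\log\log k$.

The paper is arranged as follows. Section \ref{preliminary} fixes notation
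and states the results we quote. Section \ref{upper} bounds entropy,
variation and divergence in terms of the Wasserstein distance. Section
\ref{lower} proves the reverse bound. Section \ref{sources} combines the
two into the equivalence and applies them to stationary sources, and
Section \ref{conclusions} concludes.

\section{Preliminary Elements}\label{preliminary}

\subsection{Definitions}

Logarithms are natural, and $c$, $C$ denote positive universal constants
whose values may change from line to line. We write $|\cdot|$ for the
Euclidean norm, $\|X\|_2\doteq(\E|X|^2)^{1/2}$, $\gamma_\eps$ for the
Gaussian law $N(0,\eps^2\Id)$ on $\R^k$, and $\gamma\doteq\gamma_1$.

Let $\h(\R^k)$ be the set of probability measures $\mu$ with finite second
moment and a density $f$ for which $\Ent[\mu]\doteq-\int f\log f\,dx$ is
finite. Let $\LC(\R^k)$ be the set of probability measures with a density
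$e^{-V}$, where $V:\R^k\to(-\infty,\infty]$ is convex and lower
semicontinuous. Such a $V$ grows at least linearly, and
$\LC(\R^k)\subseteq\h(\R^k)$. By Pr\'ekopa's theorem, marginals and
convolutions of log-concave functions are log-concave. See \cite{BGVV} for
these facts.

We use freely the chain rule, joint convexity and the data processing
inequality for the Kullback-Leibler divergence $\D[\cdot||\cdot]$, and
write $I(\cdot\,;\cdot)$ for mutual information. We also use the Gibbs
inequalities
\begin{equation}\label{gibbs}
 -\log\int e^{-u}d\rho\leq\int u\,d\rho'+\D[\rho'||\rho],
 \qquad
 \Ent[\rho']\leq\int u\,d\rho'+\log\int e^{-u}dx .
\end{equation}
The first is an equality when $\rho'$ is proportional to $e^{-u}\rho$.

\subsection{Comparison of probability measures}

\begin{definition}
For $\mu,\nu\in\h(\R^k)$ with densities $f$ and $g$, set
\begin{gather*}
 W(\mu,\nu)\doteq\inf\|X-Y\|_2,\qquad
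 w(\mu,\nu)\doteq\frac{W(\mu,\nu)}{\sqrt{k}},\qquad
 \bar d(\mu,\nu)\doteq\inf\frac1k\sum_{i=1}^k\Pr\{X_i\neq Y_i\},\\
 \Ren[\mu,\nu]\doteq-2\log\int\sqrt{fg}\,dx,
\end{gather*}
where the infima are over all couplings $(X,Y)$ of $\mu$ and $\nu$.
\end{definition}

Thus $w$ is the distance in mean square per letter, and Ornstein's
distance $\bar d$ is the per-letter form of the distance in variation.
Both are metrics, and $\bar d$ is jointly convex. If
$\Ren[\mu,\nu]<\infty$ and $\eta_*$ is the probability measure with
density proportional to $\sqrt{fg}$, then for every $\eta$
\begin{equation}\label{renyi}
 \D[\eta||\mu]+\D[\eta||\nu]=\Ren[\mu,\nu]+2\D[\eta||\eta_*].
\end{equation}
Hence $\Ren[\mu,\nu]=\inf_\eta\{\D[\eta||\mu]+\D[\eta||\nu]\}$, a formula
that also holds when $\Ren$ is infinite. So $\Ren$ is small exactly when
some measure is close to both $\mu$ and $\nu$ in the Kullback-Leibler
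sense. In particular, $\Ren[\mu,\nu]\leq\D[\nu||\mu]$.

Marton's inequality \cite{Mar} states that, for a product measure $\rho$
on $\R^k$,
\begin{equation}\label{marton}
 2k\,\bar d(\rho',\rho)^2\leq\D[\rho'||\rho].
\end{equation}

A coupling $(Y,Y')$ of $\rho,\rho'\in\h(\R^k)$ is called a \emph{Brenier
coupling} if it minimizes $\E|A(Y-Y')|^2$ for some invertible matrix $A$.
By McCann's theorem \cite{McC} and a linear change of variables, it
satisfies
\begin{equation}\label{mccann}
 \Ent[\law((1-t)Y+tY')]\geq(1-t)\Ent[\rho]+t\Ent[\rho'],\qquad t\in[0,1].
\end{equation}
For a differentiable convex function $U$ put
\begin{equation*}
 \B_U(y,y')\doteq U(y')-U(y)-\langle\nabla U(y),y'-y\rangle\geq0 .
\end{equation*}
The following consequence of (\ref{mccann}) is known; see \cite{OV,CE}.

\begin{lemma}\label{tangent}
Let $\rho\in\LC(\R^k)$ have density $e^{-U}$, and let $\rho'\in\h(\R^k)$.
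\begin{enumerate}
\item If $U$ is finite and differentiable, then every Brenier coupling of
$\rho$ and $\rho'$ satisfies $\E\B_U(Y,Y')\leq\D[\rho'||\rho]$.
\item If $U-|\cdot|^2/2$ is convex, then
$W(\rho,\rho')^2\leq2\D[\rho'||\rho]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume the divergence is finite and put $Y_t=(1-t)Y+tY'$. Since
$\E U(Y_t)\geq\Ent[\law(Y_t)]$, inequality (\ref{mccann}) gives
\begin{equation*}
 \E\left[(1-t)U(Y)+tU(Y')-U(Y_t)\right]\leq t\,\D[\rho'||\rho].
\end{equation*}
The integrand is nonnegative, and in case (ii) it is at least
$t(1-t)|Y-Y'|^2/2$. Divide by $t$, let $t\downarrow0$, and use Fatou's
lemma.
\end{proof}

\subsection{Log-concave measures}

If $\mu\in\LC(\R^k)$ has density $f$, then $r\mapsto r^k\int f^rdx$ is
log-concave on $(0,\infty)$ \cite{FMW}. Bounding its logarithm by the
tangent at $r=1$ gives
\begin{equation}\label{fmw}
 \log\int f^r dx\leq(1-r)\Ent[\mu]+k(r-1-\log r),\qquad r>0.
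\end{equation}
Dividing by $r$ and letting $r\uparrow\infty$ we get, with $f=e^{-V}$,
\begin{equation}\label{mode}
 \Ent[\mu]\leq\inf V+k .
\end{equation}
The two deep inputs are the following. The letters $L$ and $P$ keep their
meaning throughout the paper.

\begin{theorem}[Slicing \cite{KL}]\label{slicing}
There is a universal constant $L$ such that, for every $j\geq1$, the
density of every $\rho\in\LC(\R^j)$ is bounded by
$L^j(\det\Cov\rho)^{-1/2}$.
\end{theorem}

\begin{theorem}[KLS \cite{BKL}; see also \cite{Mai}]\label{kls}
There is a universal constant $P\geq1$ such that
$\Var_\rho(u)\leq P\int|\nabla u|^2d\rho$ for every $k$, every isotropic
$\rho\in\LC(\R^k)$ and every locally Lipschitz $u\in L^2(d\rho)$.
\end{theorem}

We need Theorem \ref{kls} only in the dimension $k$ at hand, where
\cite{Kla} already allows $P=C\log(k+1)$. It enters through Peyre's
inequality $W(\rho,\rho')\leq2\|\rho'-\rho\|_{\dot H^{-1}(\rho)}$
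\cite{Pey}, in which the norm is the supremum of $\int u\,d(\rho'-\rho)$
over $\int|\nabla u|^2d\rho\leq1$. Put
$\chi^2(\rho'||\rho)\doteq\int(d\rho'/d\rho)^2d\rho-1$, and recall that
$\D[\rho'||\rho]\leq\chi^2(\rho'||\rho)$. For isotropic
$\rho\in\LC(\R^k)$, the Cauchy-Schwarz inequality bounds the squared norm
by $P\chi^2(\rho'||\rho)$. After an affine change of variables we conclude
that, if $\rho\in\LC(\R^k)$ has covariance $\Sigma$ and
$\rho'\in\h(\R^k)$, there is a Brenier coupling with
\begin{equation}\label{step}
 \E|\Sigma^{-1/2}(Y-Y')|^2\leq4P\chi^2(\rho'||\rho).
\end{equation}

\section{Control of Entropy, Variation and Divergence by the Wasserstein Distance}
\label{upper}

We begin with an example that shows what can be expected. Let $X$ and $X'$
be independent and uniform on $[-1,1]$, and let $\eps>0$ be small. The
density of $X+\eps X'$ is a trapezoid, and its entropy exceeds that of $X$
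by $\eps/2$. It is obtained from the density of $X$ by moving a mass
$\eps/4$ out of $[-1,1]$, over distances at most $2\eps$. Let $\mu$ and
$\nu$ be the $k$-fold products of the laws of $\sqrt3X$ and
$\sqrt3(X+\eps X')/\sqrt{1+\eps^2}$. Both are isotropic and log-concave,
and uniformly in $k$
\begin{equation}\label{example}
 w(\mu,\nu)\leq C\eps^{3/2},\qquad
 \frac{\Ent[\nu]-\Ent[\mu]}{k}=\frac\eps2+O(\eps^2),\qquad
 \frac{\Ren[\mu,\nu]}{k}\geq\frac\eps4-O(\eps^2).
\end{equation}
The last bound holds because $(\int\sqrt{fg})^2\leq\nu\{f>0\}$. Also
$\D[\nu||\mu]=\infty$. So $w$ cannot control the Kullback-Leibler
divergence, and it cannot control entropy or $\Ren$ with an exponent
larger than $2/3$. The next theorem attains this exponent.

\begin{theorem}\label{thm1}
Let $\mu\in\LC(\R^k)$ satisfy $\Cov\mu\geq a\,\Id$ with $a>0$, let
$\nu\in\h(\R^k)$, and set
\begin{equation*}
 \Theta\doteq31\,k\left(\frac{L\,w(\mu,\nu)}{\sqrt a}\right)^{2/3}.
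\end{equation*}
Then the following assertions hold.
\begin{enumerate}
\item $\Ent[\nu]\leq\Ent[\mu]+\Theta$.
\item $k\,\bar d(\mu,\nu)^2\leq\Ent[\mu]-\Ent[\nu]+2\Theta$.
\item If $\nu$ is log-concave and has the same mean as $\mu$, then
$\Ren[\mu,\nu]\leq\Ent[\mu]-\Ent[\nu]+2\Theta$.
\end{enumerate}
\end{theorem}

The main task is to bound the entropy that $\mu$ gains from a small
Gaussian noise. Let $e^{-V}$ be the density of $\mu$, and for $\eps>0$
define
\begin{equation*}
 V_\eps(y)\doteq\min_x\left\{V(x)+\frac{|x-y|^2}{2\eps^2}\right\},
 \qquad Z(\eps)\doteq\int e^{-V_\eps}dy .
\end{equation*}
The function $V_\eps$ is the Moreau envelope of $V$ \cite{RW}. It is
convex, its gradient is $\eps^{-2}$-Lipschitz, and the minimum is attained
at $x(y)=y-\eps^2\nabla V_\eps(y)$. Moreover $\inf V_\eps=\inf V$, and
$V_\eps\uparrow V$ as $\eps\downarrow0$. Since $V_\eps$ grows at least
linearly, $Z(\eps)$ is finite, and it decreases to $1$ as
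$\eps\downarrow0$. The symmetric matrix
\begin{equation*}
 M(y)\doteq\eps^2\nabla^2V_\eps(y)
\end{equation*}
exists for almost every $y$ and satisfies $0\leq M(y)\leq\Id$. When $\mu$
is uniform on a convex body, $Z$ is a normalized Wills functional; see
\cite{AHY}.

\begin{lemma}\label{scale}
For all $\eps,r>0$ we have $\int r^{\tr M}e^{-V_\eps}dy\leq Z(r\eps)$.
\end{lemma}

\begin{proof}
Let $T(y)=x(y)+r(y-x(y))=y+(r-1)\eps^2\nabla V_\eps(y)$. This map is
Lipschitz. It is the gradient of a $\min\{1,r\}$-strongly convex function,
and hence injective. Using $x(y)$ in the minimum that defines
$V_{r\eps}(T(y))$ gives $V_{r\eps}(T(y))\leq V_\eps(y)$. Since
$1+(r-1)m\geq r^m$ for $m\in[0,1]$, the Jacobian $\det(\Id+(r-1)M)$ is at
least $r^{\tr M}$. The change of variables formula completes the proof.
\end{proof}

\begin{lemma}\label{wills}
If $\Cov\mu\geq\Id$, then $\log Z(\eps)\leq33Lk\eps$ for every $\eps>0$.
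\end{lemma}

\begin{proof}
Let $X\sim\mu$ and $\lambda=\pi e^2L^2$. We first claim that, for every
$y\in\R^k$ and every symmetric matrix $N$ with $0\leq N\leq\Id$,
\begin{equation}\label{smallball}
 \E\exp\left(-\lambda\langle N(X-y),X-y\rangle\right)\leq e^{-\tr N}.
\end{equation}
If $N$ is an orthogonal projection of rank $j$, then by Theorem
\ref{slicing} the density of $NX$ on the range of $N$ is at most $L^j$.
The left side is then at most $L^j(\pi/\lambda)^{j/2}=e^{-j}$. A general
$N$ is a convex combination of orthogonal projections, and H\"older's
inequality gives (\ref{smallball}).

Let $\sigma$ have density $e^{-V_\eps}/Z(\eps)$, and put
$Q(x,y)=\langle M(y)(x-y),x-y\rangle$. By (\ref{smallball}) and Lemma
\ref{scale},
\begin{equation}\label{ratio}
 \int e^{-\lambda Q}d(\mu\otimes\sigma)\leq\int e^{-\tr M}d\sigma
 \leq\frac{Z(\eps/e)}{Z(\eps)} .
\end{equation}

We bound the left side from below by moving a sample of $\sigma$ a short
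way towards $X$, a use of convexity that goes back to \cite{CZ}. Let
$Y\sim\sigma$ be independent of $X$, and put $Y_t=(1-t)Y+tX$ and
$\phi(t)=\E V_\eps(Y_t)$. The function $\phi$ is convex, differentiable
and at least $\inf V$. By (\ref{mode}),
$\phi(1)\leq\Ent[\mu]\leq\inf V+k$. Hence, for $t\in[0,1/2]$,
\begin{equation}\label{phi}
 \phi(t)-\phi(0)\leq kt,\qquad\phi'(t)\leq2k .
\end{equation}
Integration by parts gives $\E\nabla V_\eps(Y)=0$ and
$\E\langle\nabla V_\eps(Y),Y\rangle=k$, so that $\phi'(0)=-k$.

The map $t\mapsto\langle\nabla V_\eps(Y_t),X-Y\rangle$ is Lipschitz. Since
$Y_t$ has a density for $t<1$, almost surely its derivative equals
$\eps^{-2}\langle M(Y_t)(X-Y),X-Y\rangle$ for almost every $t$. As
$X-Y_t=(1-t)(X-Y)$, it follows that for $\tau\in(0,1/2]$
\begin{equation}\label{energy}
 \int_0^\tau\E Q(X,Y_t)\,dt\leq\eps^2\left(\phi'(\tau)-\phi'(0)\right)
 \leq3k\eps^2 .
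\end{equation}
Given $X$, the entropy of $Y_t$ is $\Ent[\sigma]+k\log(1-t)$. So by
(\ref{phi}), for $t\leq1/2$,
\begin{equation}\label{cost}
 \D[\law(X,Y_t)||\mu\otimes\sigma]=\phi(t)-\phi(0)-k\log(1-t)\leq3kt .
\end{equation}
Apply the first inequality in (\ref{gibbs}) with $u=\lambda Q$,
$\rho=\mu\otimes\sigma$ and $\rho'=\law(X,Y_t)$, and average over
$t\in[0,\tau]$. By (\ref{ratio}), (\ref{energy}) and (\ref{cost}),
\begin{equation*}
 \log\frac{Z(\eps)}{Z(\eps/e)}\leq\frac{3k\lambda\eps^2}{\tau}+\frac{3k\tau}{2}.
\end{equation*}
If $\eps\sqrt{2\lambda}\leq1/2$, the choice $\tau=\eps\sqrt{2\lambda}$
bounds the left side by $3k\eps\sqrt{2\lambda}$. Otherwise the same bound
holds because the left side is at most $k$, by (\ref{ratio}) and
$\tr M\leq k$. Summing over the scales $\eps,\eps/e,\eps/e^2,\ldots$ gives
\begin{equation*}
 \log Z(\eps)\leq\frac{3e\sqrt{2\pi}}{1-1/e}\,Lk\eps\leq33Lk\eps .\qedhere
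\end{equation*}
\end{proof}

\begin{lemma}\label{noise}
If $\Cov\mu\geq\Id$, then for all $\nu\in\h(\R^k)$ and $\eps>0$
\begin{equation*}
 \Ent[\nu*\gamma_\eps]\leq\Ent[\mu]+90Lk\eps+\frac{W(\mu,\nu)^2}{2\eps^2}.
\end{equation*}
In particular, $\Ent[\mu*\gamma_\eps]-\Ent[\mu]\leq90Lk\eps$.
\end{lemma}

\begin{proof}
Let $(X,Y)$ attain $W(\mu,\nu)$, let $G\sim\gamma$ be independent of it,
and put $S=Y+\eps G$. Convexity and Gaussian integration by parts give
\begin{equation*}
 \E V_\eps(S)-\E V_\eps(Y)\leq\E\langle\nabla V_\eps(S),\eps G\rangle
 =\E\tr M(S).
\end{equation*}
Use the second inequality in (\ref{gibbs}) with $u=V_\eps-\tr M$, and
Lemma \ref{scale} with $r=e$. We get
\begin{equation*}
 \Ent[\nu*\gamma_\eps]\leq\E V_\eps(Y)+\log Z(e\eps)
 \leq\E V(X)+\frac{\E|X-Y|^2}{2\eps^2}+\log Z(e\eps).
\end{equation*}
The result follows from Lemma \ref{wills}, since $33e\leq90$.
\end{proof}

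\begin{proof}[Proof of Theorem \ref{thm1}]
By scaling assume $a=1$, and exclude the trivial case $\mu=\nu$. Choose
$\eps$ with $\eps^3=w(\mu,\nu)^2/(90L)$. Then
\begin{equation}\label{theta}
 90Lk\eps+\frac{W(\mu,\nu)^2}{2\eps^2}
 =\frac{3k}{2}\left(90Lw(\mu,\nu)\right)^{2/3}\leq\Theta .
\end{equation}
Assertion (i) follows from Lemma \ref{noise}, because
$\Ent[\nu]\leq\Ent[\nu*\gamma_\eps]$.

For the other two assertions we build a coupling whose displacement is
almost independent of its endpoints. Let $(X_0,Y)$ attain $W(\mu,\nu)$,
let $G\sim\gamma$ be independent of it, and put $S=X_0+\eps G$. Draw $X$
from the conditional law of $X_0$ given $S$, conditionally independently
of $(X_0,Y)$. Then $X\sim\mu$. Define
\begin{equation*}
 G_1=\frac{S-Y}{\eps},\qquad G_2=\frac{S-X}{\eps},\qquad
 \Delta=Y-X=\eps(G_2-G_1).
\end{equation*}
Given $(X_0,Y)$, the law of $G_1$ is $N((X_0-Y)/\eps,\Id)$. By convexity,
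\begin{equation*}
 \E\D[\law(G_1|Y)||\gamma]\leq\frac{W(\mu,\nu)^2}{2\eps^2}.
\end{equation*}
Conditioning on $(Y,G_1)$ is the same as conditioning on $(Y,S)$, and the
conditional law of $G_2$ is then that of $G$ given $S$. By Lemma
\ref{noise},
\begin{equation*}
 \E\D[\law(G_2|Y,G_1)||\gamma]=I(G;S)=\Ent[\mu*\gamma_\eps]-\Ent[\mu]
 \leq90Lk\eps .
\end{equation*}
The chain rule, data processing and (\ref{theta}) now give
\begin{equation}\label{coupling}
 \D[\law(Y,\Delta)||\nu\otimes\gamma_{\sqrt2\eps}]
 \leq\D[\law(Y,G_1,G_2)||\nu\otimes\gamma\otimes\gamma]\leq\Theta .
\end{equation}

To prove (ii), apply (\ref{marton}) to the law of $X=Y-\Delta$ given $Y=y$
and to the product measure $N(y,2\eps^2\Id)$. Averaging over $y$ and using
(\ref{coupling}), we get
\begin{equation*}
 2k\,\bar d(\mu,\nu*\gamma_{\sqrt2\eps})^2\leq\Theta .
\end{equation*}
Next apply (\ref{marton}) to the law of $Y$ given $Y+\eps G=s$ and to
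$N(s,\eps^2\Id)$. Averaging over $s$ and using Lemma \ref{noise}, we get
\begin{equation*}
 2k\,\bar d(\nu,\nu*\gamma_{\sqrt2\eps})^2\leq I(G;Y+\eps G)
 =\Ent[\nu*\gamma_\eps]-\Ent[\nu]\leq\Ent[\mu]-\Ent[\nu]+\Theta .
\end{equation*}
The triangle inequality and $(u+v)^2\leq2u^2+2v^2$ give (ii).

To prove (iii), let $f$ and $g$ be the densities of $\mu$ and $\nu$. By
(\ref{coupling}), $I(Y;\Delta)\leq\Theta$. Given $\Delta=z$, the vector
$Y$ therefore has a density $q_z$, and $X$ has density $q_z(\cdot+z)$.
Thus
\begin{equation*}
 I(X;\Delta)=\E\log\frac{q_\Delta(Y)}{f(X)}
 =I(Y;\Delta)+\Ent[\mu]-\Ent[\nu].
\end{equation*}
Let $F(z)=-2\log\int\sqrt{f(x)g(x+z)}\,dx\in[0,\infty]$. The variational
formula for $\Ren$, applied to $\mu$ and a translate of $\nu$, shows that
\begin{equation*}
 F(z)\leq\D[\law(X|\Delta=z)||\mu]+\D[\law(Y|\Delta=z)||\nu].
\end{equation*}
By Pr\'ekopa's theorem $F$ is convex, and $\E\Delta=0$ because the means
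agree. Jensen's inequality, used here as in \cite{MP}, yields
\begin{equation*}
 \Ren[\mu,\nu]=F(0)\leq\E F(\Delta)\leq I(X;\Delta)+I(Y;\Delta)
 \leq\Ent[\mu]-\Ent[\nu]+2\Theta .\qedhere
\end{equation*}
\end{proof}

\begin{remark}
The use of Theorem \ref{slicing} cannot be avoided. For isotropic $\mu$
and $\nu=\gamma$ we have $w\leq\sqrt2$, so (i) gives
$\Ent[\mu]\geq\Ent[\gamma]-Ck$. By \cite{BM}, this is equivalent to the
slicing theorem.
\end{remark}

\begin{remark}
Let $\mu\in\LC(\R^k)$ with $\Cov\mu\geq a\,\Id$. Applying Lemma
\ref{noise} to the test channel $X\mapsto X+\sqrt{D}\,G$ shows that, at
mean squared error $D$ per letter, the rate-distortion function of $\mu$
exceeds the Shannon lower bound by at most $90L\sqrt{D/a}$ per letter. In
this class the asymptotic tightness of that bound \cite{LZ} is therefore
uniform in the dimension. Compare \cite{MK}, where the gap is bounded by
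constants.
\end{remark}

\section{Control of the Wasserstein Distance by Divergence}
\label{lower}

We now prove the reverse bound. It needs upper bounds on the covariances
and no lower bounds.

\begin{theorem}\label{thm2}
Let $\mu,\nu\in\LC(\R^k)$ have the same mean, and suppose that
$\Cov\mu\leq b\,\Id$ and $\Cov\nu\leq b\,\Id$. Then, with
$K\doteq700P\log(256P)$,
\begin{equation*}
 W(\mu,\nu)^2\leq Kb\,\Ren[\mu,\nu]\leq Kb\,\D[\nu||\mu].
\end{equation*}
\end{theorem}

The plan is to join the two measures by a path of log-concave measures and
to apply (\ref{step}) along it. A related use of spectral gaps, for the
stability of the Brunn-Minkowski inequality, appears in \cite{EK}. There
are two obstacles.

The first is that the means and covariances along the path are not under
control. We therefore measure each step in a metric that ignores the mean
and discounts directions of large variance. It is the Hilbert-Schmidt
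version of the gap between operators \cite{Kato}. For a square integrable
random vector $Y$ on a probability space $\Omega$, let $\Pi_Y$ be the
orthogonal projection of $\R^k\oplus L^2(\Omega)$ onto the graph of the
linear map $\theta\mapsto\langle\theta,Y-\E Y\rangle$.

\begin{lemma}\label{graph}
Let $Y$ and $Y'$ be square integrable random vectors in $\R^k$, both
defined on $\Omega$.
\begin{enumerate}
\item If $\Sigma=\Cov Y$ is invertible, then
$\|\Pi_Y-\Pi_{Y'}\|_\HS\leq\sqrt2\,\|\Sigma^{-1/2}(Y-Y')\|_2$.
\item If $\E Y=\E Y'$ and both covariances are at most $2\,\Id$, then
$\sqrt2\,\|Y-Y'\|_2\leq3\|\Pi_Y-\Pi_{Y'}\|_\HS$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A,A':\R^k\to L^2(\Omega)$ be the two linear maps, so that
$A^*A=\Cov Y$ and $A'^*A'=\Cov Y'$. The operators
\begin{equation*}
 J=\begin{pmatrix}\Id\\A\end{pmatrix}(\Id+A^*A)^{-1/2},\qquad
 J'=\begin{pmatrix}-A'^*\\\Id\end{pmatrix}(\Id+A'A'^*)^{-1/2}
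\end{equation*}
are isometries onto the graph of $A$ and onto the orthogonal complement of
the graph of $A'$, respectively. Both projections have rank $k$, so
\begin{align*}
 \|\Pi_Y-\Pi_{Y'}\|_\HS^2&=2\|(\Id-\Pi_{Y'})\Pi_Y\|_\HS^2=2\|J'^*J\|_\HS^2\\
 &=2\left\|(\Id+A'A'^*)^{-1/2}(A-A')(\Id+A^*A)^{-1/2}\right\|_\HS^2 .
\end{align*}
The last expression is at most $2\|(A-A')\Sigma^{-1/2}\|_\HS^2$, which is
twice the trace of the covariance of $\Sigma^{-1/2}(Y-Y')$. This proves
(i). In case (ii) we have $\|A-A'\|_\HS=\|Y-Y'\|_2$, and each of the two
outer factors has an inverse of norm at most $\sqrt3$.
\end{proof}

The second obstacle is that the natural path, with densities proportional
to $f^{1-s}g^s$, jumps at its endpoints when the supports differ. We
therefore add Gaussian noise first and remove it at the end. The next
lemma controls the cost of removing it.

\begin{lemma}\label{posterior}
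Let $X\sim\mu\in\LC(\R^k)$ and $G\sim\gamma$ be independent. Let $e^{-U}$
be the density of $X+G$, and let $\alpha_y$ be the law of $G$ given
$X+G=y$. Then
\begin{equation*}
 W(\alpha_y,\alpha_{y'})^2\leq2\B_U(y,y'),\qquad y,y'\in\R^k .
\end{equation*}
\end{lemma}

\begin{proof}
If $\mu$ has density $e^{-V}$, then
$\alpha_y(du)=e^{U(y)-V(y-u)}\gamma(du)$. By (\ref{gibbs}),
\begin{equation*}
 U(y)=\min_\alpha\left\{\int V(y-u)\,\alpha(du)+\D[\alpha||\gamma]\right\},
\end{equation*}
and the minimum is attained at $\alpha_y$. Let $(N,N')$ attain
$W(\alpha_y,\alpha_{y'})$, and use the law of $(1-t)N+tN'$ in the minimum
at the point $(1-t)y+ty'$. Up to an additive constant,
$\D[\alpha||\gamma]=\frac12\int|u|^2d\alpha-\Ent[\alpha]$. So
(\ref{mccann}) and the convexity of $V$ give
\begin{equation*}
 U((1-t)y+ty')\leq(1-t)U(y)+tU(y')-\frac{t(1-t)}{2}W(\alpha_y,\alpha_{y'})^2 .
\end{equation*}
Subtract $U(y)$, divide by $t$ and let $t\downarrow0$.
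\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By scaling assume $b=1$. Write $W=W(\mu,\nu)$ and $\Ren=\Ren[\mu,\nu]$,
and assume $\Ren<\infty$. Let $e^{-U_0}$ and $e^{-U_1}$ be the densities
of $\mu*\gamma$ and $\nu*\gamma$. The functions $U_0$ and $U_1$ are
smooth, convex and bounded below, and by Jensen's inequality they grow at
most quadratically. For $s\in[0,1]$ put
\begin{equation*}
 U_s=(1-s)U_0+sU_1,\qquad\psi(s)=\log\int e^{-U_s}dy,\qquad
 \rho_s(dy)=e^{-U_s(y)-\psi(s)}dy .
\end{equation*}
Each $\rho_s$ belongs to $\LC(\R^k)$. Since
$e^{-U_s}\leq e^{-U_0}+e^{-U_1}$, the convex function $\psi$ is twice
continuously differentiable on the closed interval $[0,1]$. It vanishes at
both endpoints. Define
\begin{equation*}
 \ell\doteq\int_0^1\sqrt{\psi''(s)}\,ds .
\end{equation*}
Let $\alpha_y$ and $\beta_y$ be the conditional laws of Lemma
\ref{posterior} for $\mu$ and $\nu$, respectively.

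\smallskip
\emph{Step 1: the midpoint.} Let $\eta_*$ be the log-concave measure in
(\ref{renyi}), put $\zeta=\eta_**\gamma$, and let $\kappa_y$ be the
conditional law of Lemma \ref{posterior} for $\eta_*$. The chain rule for
the pair $(X+G,G)$ splits $\Ren=\D[\eta_*||\mu]+\D[\eta_*||\nu]$ as
\begin{equation*}
 \Ren=\D[\zeta||\rho_0]+\D[\zeta||\rho_1]
 +\int\left(\D[\kappa_y||\alpha_y]+\D[\kappa_y||\beta_y]\right)\zeta(dy).
\end{equation*}
By (\ref{renyi}) for the pair $\rho_0,\rho_1$, the first two terms add up
to $-2\psi(1/2)+2\D[\zeta||\rho_{1/2}]$. Moreover, Lemma \ref{tangent}(ii)
applies to $\alpha_y$ and to $\beta_y$, so that $W(\alpha_y,\beta_y)^2$ is
at most four times the integrand. All terms being nonnegative,
\begin{equation}\label{three}
 -2\psi(1/2)\leq\Ren,\qquad\D[\zeta||\rho_{1/2}]\leq\frac{\Ren}{2},\qquad
 \int W(\alpha_y,\beta_y)^2\zeta(dy)\leq4\Ren .
\end{equation}
Let $(Y,Y')$ be a Brenier coupling of $\rho_{1/2}$ and $\zeta$. Lemmas
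\ref{posterior} and \ref{tangent}(i) give
\begin{equation*}
 \E W(\alpha_Y,\alpha_{Y'})^2+\E W(\beta_Y,\beta_{Y'})^2
 \leq4\,\E\B_{U_{1/2}}(Y,Y')\leq2\Ren .
\end{equation*}
Together with (\ref{three}) and the triangle inequality, this shows that
\begin{equation}\label{mid}
 \|W(\alpha_Y,\beta_Y)\|_2\leq4\sqrt{\Ren}\qquad\text{for }Y\sim\rho_{1/2}.
\end{equation}

\smallskip
\emph{Step 2: the path.} Fix an integer $n\geq1$, and put $h=1/(2n)$ and
$s_j=jh$. For $j\in\{0,\ldots,2n\}$ with $j\neq n$, let $j'$ be the
neighbor of $j$ on the side of $n$. Set
$\chi_j^2=\chi^2(\rho_{s_{j'}}||\rho_{s_j})$. A direct computation gives
\begin{equation*}
 \chi_j^2=\exp\left(\psi(2s_{j'}-s_j)-2\psi(s_{j'})+\psi(s_j)\right)-1
 =h^2\psi''(s_j)+o(h^2),
\end{equation*}
uniformly in $j$, with all arguments of $\psi$ in $[0,1]$. Hence
$\ell_n\doteq\sum_{j\neq n}\chi_j\rightarrow\ell$ as $n\uparrow\infty$.

Construct a Markov chain $Y_0,\ldots,Y_{2n}$ in which each pair
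$(Y_j,Y_{j'})$ is the Brenier coupling of $\rho_{s_j}$ and $\rho_{s_{j'}}$
given by (\ref{step}). By Lemma \ref{graph}(i),
\begin{equation*}
 \|\Pi_{Y_j}-\Pi_{Y_{j'}}\|_\HS\leq2\sqrt{2P}\,\chi_j .
\end{equation*}
The endpoints $Y_0$ and $Y_{2n}$ have the same mean and covariances at
most $2\,\Id$. Summing over $j$ and using Lemma \ref{graph}(ii), we obtain
\begin{equation}\label{ends}
 \|Y_0-Y_{2n}\|_2\leq6\sqrt P\,\ell_n .
\end{equation}

The same couplings control the noise. For $j<n$ we have $s_j\leq1/2$, and
so $\B_{U_0}\leq2\B_{U_{s_j}}$. By Lemmas \ref{posterior} and
\ref{tangent}(i),
\begin{equation*}
 \E W(\alpha_{Y_j},\alpha_{Y_{j'}})^2\leq4\,\E\B_{U_{s_j}}(Y_j,Y_{j'})
 \leq4\D[\rho_{s_{j'}}||\rho_{s_j}]\leq4\chi_j^2 .
\end{equation*}
For $j>n$ the same bound holds with $\beta$ in place of $\alpha$. Follow
$\alpha$ from $Y_0$ to $Y_n$, pass to $\beta$ by (\ref{mid}), and continue
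to $Y_{2n}$. This gives
\begin{equation}\label{noises}
 \|W(\alpha_{Y_0},\beta_{Y_{2n}})\|_2\leq2\ell_n+4\sqrt{\Ren}.
\end{equation}
Given $(Y_0,Y_{2n})$, draw $(N,N')$ from an optimal coupling of
$\alpha_{Y_0}$ and $\beta_{Y_{2n}}$. Then $Y_0-N\sim\mu$ and
$Y_{2n}-N'\sim\nu$. Adding (\ref{ends}) and (\ref{noises}), using
$P\geq1$, and letting $n\uparrow\infty$, we conclude that
\begin{equation}\label{length}
 W\leq8\sqrt P\,\ell+4\sqrt{\Ren}.
\end{equation}

\smallskip
\emph{Step 3: the length.} By joint convexity, each of
$\D[\rho_0||\rho_1]$ and $\D[\rho_1||\rho_0]$ is at most $W^2/2$. Their
sum is $\psi'(1)-\psi'(0)$. With (\ref{three}) and an integration by
parts, we have
\begin{equation*}
 \int_0^1\psi''ds\leq W^2,\qquad
 \int_0^1\min\{s,1-s\}\,\psi''ds=-2\psi(1/2)\leq\Ren .
\end{equation*}
Let $\delta=1/(256P)$. Apply the Cauchy-Schwarz inequality with the first
bound where $\min\{s,1-s\}<\delta/2$, and with the second bound elsewhere.
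This gives
\begin{equation*}
 \ell\leq\sqrt\delta\,W+\sqrt{2\Ren\log(1/\delta)} .
\end{equation*}
Substituting in (\ref{length}) yields
\begin{equation*}
 W\leq\frac W2+8\sqrt{2P\Ren\log(256P)}+4\sqrt{\Ren}.
\end{equation*}
Since $W$ is finite and $P\log(256P)\geq5.5$, it follows that
$W^2\leq K\Ren$.
\end{proof}

\begin{remark}\label{two}
The exponent $2$ is optimal in every dimension. Take a nonzero smooth
function $u$ on $\R$ with compact support, orthogonal to $1$, $x$ and
$x^2$ in $L^2(d\gamma)$. For small $\eps$, the measure $(1+\eps u)\gamma$
is isotropic and log-concave. Its divergence from $\gamma$ is $O(\eps^2)$,
and integrating the Lipschitz function $u$ shows that its Wasserstein
distance from $\gamma$ is at least a constant multiple of $\eps$. Both
$W^2$ and the divergence are additive over products.
\end{remark}

\begin{remark}
None of the three hypotheses on $\nu$ can be dropped, even for $k=1$. Let
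$\mu$ have density $e^{-|x|}/2$ and let $t$ be large. If $\nu$ is $\mu$
translated by $t$, or dilated by $t$, then $\D[\nu||\mu]\leq t$ while
$W^2$ has order $t^2$. Now let $\nu$ be the mixture that gives weight
$1/(2t^2)$ to each of the translates of $\mu$ by $\pm t$, and the
remaining weight to $\mu$. It is centered with variance $3$, so
$W\geq\sqrt3-\sqrt2$, while $\D[\nu||\mu]\leq1/t$.
\end{remark}

\section{Growing Dimension and Stationary Sources}
\label{sources}

We can now state the per-letter counterpart of \cite[Theorem 3.1 and
Corollary 3.1]{PP}. The dimensions $k_n$ are arbitrary.

\begin{theorem}\label{thm3}
Let $0<a\leq b$. For each $n$, let $\mu_n,\nu_n\in\LC(\R^{k_n})$ have the
same mean, with $a\,\Id\leq\Cov\mu_n\leq b\,\Id$ and
$\Cov\nu_n\leq b\,\Id$. Put $h_n\doteq(\Ent[\mu_n]-\Ent[\nu_n])/k_n$. Then
the following assertions are equivalent as $n\uparrow\infty$.
\begin{enumerate}
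\item $w(\mu_n,\nu_n)\rightarrow0$ and $h_n\rightarrow0$.
\item $\Ren[\mu_n,\nu_n]/k_n\rightarrow0$.
\item $\bar d(\mu_n,\nu_n)\rightarrow0$ and $h_n\rightarrow0$.
\end{enumerate}
They hold in particular if $\D[\nu_n||\mu_n]/k_n\rightarrow0$. If also
$\Cov\nu_n\geq a\,\Id$, the condition $h_n\rightarrow0$ may be omitted
from both (i) and (iii).
\end{theorem}

\begin{proof}
By Theorem \ref{thm1}, (i) implies (ii) and (iii).

Assume (ii). Theorem \ref{thm2} gives $w(\mu_n,\nu_n)\rightarrow0$. For
$u\in(-1,1)$, bound $\int\sqrt{fg}$ by H\"older's inequality with
exponents $2/(1-u)$ and $2/(1+u)$, and apply (\ref{fmw}) to both factors.
For any $\mu,\nu\in\LC(\R^k)$ this gives
\begin{equation*}
 -\Ren[\mu,\nu]\leq u\left(\Ent[\nu]-\Ent[\mu]\right)
 +k\left[(1-u)\log(1-u)+(1+u)\log(1+u)\right].
\end{equation*}
The bracket is at most $2u^2$. Hence $\limsup_n|h_n|\leq2u$ for every
$u\in(0,1)$, and (i) follows.

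The fourth central moment of a log-concave random variable is at most $C$
times its squared variance \cite{BGVV}. Applying the Cauchy-Schwarz
inequality to $(X_i-Y_i)^2\mathbf{1}\{X_i\neq Y_i\}$ therefore gives
\begin{equation*}
 w(\mu_n,\nu_n)^2\leq Cb\sqrt{\bar d(\mu_n,\nu_n)} .
\end{equation*}
So (iii) implies (i). Finally, if $\Cov\nu_n\geq a\,\Id$, then Theorem
\ref{thm1}(i) applies in both directions, and $w(\mu_n,\nu_n)\rightarrow0$
forces $h_n\rightarrow0$. By the last display, so does
$\bar d(\mu_n,\nu_n)\rightarrow0$.
\end{proof}

\begin{remark}
For isotropic $\mu$ and $\nu$, Theorem \ref{thm2} and Theorem \ref{thm1},
the latter applied in both directions, give (\ref{main}) and
$\bar d\leq Cw^{1/3}$. The exponents in (\ref{main}) are optimal by
(\ref{example}) and Remark \ref{two}. Without a lower bound on
$\Cov\nu_n$, the entropy condition in Theorem \ref{thm3} is needed.
Indeed, multiplying one coordinate of a standard Gaussian vector by
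$e^{-k}$ gives $w\leq k^{-1/2}$ and $\bar d\leq1/k$, but lowers the
entropy by $k$.
\end{remark}

Consider now stationary real-valued sources $\mu$ and $\nu$ whose block
laws $\mu^k$ and $\nu^k$ belong to $\h(\R^k)$. Such a source is called
log-concave if all its block laws are. Let
$\bar\Ent[\mu]\doteq\lim_k\Ent[\mu^k]/k$ be the entropy rate. The sequence
$W(\mu^k,\nu^k)^2$ is superadditive, so
\begin{equation*}
 \bar w\doteq\lim_{k\uparrow\infty}w(\mu^k,\nu^k)=\sup_kw(\mu^k,\nu^k)
\end{equation*}
exists and is positive unless $\mu=\nu$. This is the process distance of
\cite{GNS} for squared error. Let $e_k$ be the least sum of the two error
probabilities in testing $\mu^k$ against $\nu^k$.

\begin{corollary}\label{stationary}
Let $\mu$ and $\nu$ be as above, with $\mu$ log-concave, and let $a,b>0$.
Spectral densities are normalized so that their average is the variance.
\begin{enumerate}
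\item If $\mu$ has a spectral density bounded below by $a$, then
$\bar\Ent[\nu]\leq\bar\Ent[\mu]+C(\bar w^2/a)^{1/3}$.
\item If $\nu$ is also log-concave, the means agree, and both sources have
spectral densities bounded above by $b$, then
$\liminf_k\frac1k\log\frac1{e_k}\geq c\,\bar w^2/b$.
\item If $\nu$ is also log-concave, the means agree, and both sources have
spectral densities bounded below by $a$, then
$\limsup_k\frac1k\log\frac1{e_k}\leq C(\bar w^2/a)^{1/3}$.
\end{enumerate}
\end{corollary}

\begin{proof}
A bound on the spectral density gives the same bound on every block
covariance matrix. If $f$ and $g$ are the block densities, then
$e_k=\int\min\{f,g\}dx$, and the Cauchy-Schwarz inequality gives
\begin{equation*}
 \tfrac12e^{-\Ren[\mu^k,\nu^k]}\leq e_k\leq e^{-\Ren[\mu^k,\nu^k]/2}.
\end{equation*}
Apply Theorems \ref{thm1} and \ref{thm2} to the block laws, divide by $k$,
and let $k\uparrow\infty$.
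\end{proof}

In particular, any two distinct centered stationary log-concave sources
with bounded spectral densities can be discriminated with exponentially
small error. No mixing rate or Markov property is assumed.

\section{Conclusion}
\label{conclusions}

For log-concave measures with a common mean and covariances bounded above
and below, closeness per letter in mean square, in variation and in
R\'enyi divergence of order $1/2$ have been shown to be equivalent,
uniformly in the dimension. Each of them implies closeness of the
entropies per letter. The exponents relating the Wasserstein distance to
entropy and to divergence are optimal, and the densities may be
discontinuous and have different supports. We do not know the best
exponent in the bound $\bar d\leq Cw^{1/3}$ for isotropic log-concave
pairs; the example in Section \ref{upper} shows that it cannot exceed
$2/3$.

\begin{thebibliography}{99}
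\small

\bibitem{PP} F.~J. Piera and P.~Parada, ``On convergence properties of
Shannon entropy,'' \emph{Probl. Inf. Transm.}, vol.~45, pp.~75--94, 2009.
Numbering as in arXiv:0710.1275.

\bibitem{GH} M.~Godavarti and A.~Hero, ``Convergence of differential
entropies,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.

\bibitem{God} M.~Godavarti, ``Convergence of differential entropies --
II,'' arXiv:2602.13493, 2026.

\bibitem{MM} E.~S. Meckes and M.~W. Meckes, ``On the equivalence of modes
of convergence for log-concave measures,'' in \emph{Geometric Aspects of
Functional Analysis}, Lecture Notes in Math., vol.~2116. Springer, 2014.

\bibitem{OV} F.~Otto and C.~Villani, ``Generalization of an inequality by
Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J.
Funct. Anal.}, vol.~173, pp.~361--400, 2000.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy
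and outer bounds for interference channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~62, pp.~3992--4002, 2016.

\bibitem{KL} B.~Klartag and J.~Lehec, ``Affirmative resolution of
Bourgain's slicing problem using Guan's bound,'' \emph{Geom. Funct.
Anal.}, vol.~35, 2025.

\bibitem{BM} S.~Bobkov and M.~Madiman, ``The entropy per coordinate of a
random vector is highly constrained under convexity conditions,''
\emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~4940--4954, 2011.

\bibitem{Tal} M.~Talagrand, ``Transportation cost for Gaussian and other
product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, pp.~587--600, 1996.

\bibitem{OAI} OpenAI, ``A dimension-free logarithmic Sobolev inequality
for subgaussian log-concave measures,'' preprint, github.com/openai/math,
2026.

\bibitem{BGL} S.~Bobkov, I.~Gentil, and M.~Ledoux, ``Hypercontractivity of
Hamilton-Jacobi equations,'' \emph{J. Math. Pures Appl.}, vol.~80,
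pp.~669--696, 2001.

\bibitem{CE} D.~Cordero-Erausquin, ``Transport inequalities for
log-concave measures, quantitative forms, and applications,'' \emph{Canad.
J. Math.}, vol.~69, pp.~481--501, 2017.

\bibitem{BKL} P.~Bizeul, B.~Klartag, and J.~Lehec, preprint proving the
Kannan-Lov\'asz-Simonovits conjecture, 2026. Quoted here as reported in
\cite[Section 1]{Mai}.

\bibitem{Kla} B.~Klartag, ``Logarithmic bounds for isoperimetry and slices
of convex sets,'' \emph{Ars Inven. Anal.}, 2023.

\bibitem{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H.
Vritsiou, \emph{Geometry of Isotropic Convex Bodies}. Amer. Math. Soc.,
2014.

\bibitem{Mar} K.~Marton, ``Bounding $\bar d$-distance by informational
divergence: a method to prove measure concentration,'' \emph{Ann.
Probab.}, vol.~24, pp.~857--866, 1996.

\bibitem{McC} R.~J. McCann, ``A convexity principle for interacting
gases,'' \emph{Adv. Math.}, vol.~128, pp.~153--179, 1997.

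\bibitem{FMW} M.~Fradelizi, M.~Madiman, and L.~Wang, ``Optimal
concentration of information content for log-concave densities,'' in
\emph{High Dimensional Probability VII}. Birkh\"auser, 2016, pp.~45--60.

\bibitem{Mai} T.~Maitre, ``Improved bounds for the entropic central limit
theorem in the log-concave case,'' arXiv:2610.31493, 2026.

\bibitem{Pey} R.~Peyre, ``Comparison between $W_2$ distance and
$\dot H^{-1}$ norm, and localization of Wasserstein distance,''
\emph{ESAIM Control Optim. Calc. Var.}, vol.~24, pp.~1489--1501, 2018.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational
Analysis}. Springer, 1998.

\bibitem{AHY} D.~Alonso-Guti\'errez, M.~A. Hern\'andez Cifre, and J.~Yepes
Nicol\'as, ``Further inequalities for the (generalized) Wills
functional,'' \emph{Commun. Contemp. Math.}, vol.~23, 2021.

\bibitem{CZ} T.~M. Cover and Z.~Zhang, ``On the maximum entropy of the sum
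of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory},
vol.~40, pp.~1244--1246, 1994.

\bibitem{MP} V.~D. Milman and A.~Pajor, ``Entropy and asymptotic geometry
of non-symmetric convex bodies,'' \emph{Adv. Math.}, vol.~152,
pp.~314--335, 2000.

\bibitem{LZ} T.~Linder and R.~Zamir, ``On the asymptotic tightness of the
Shannon lower bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~40,
pp.~2026--2031, 1994.

\bibitem{MK} A.~Marsiglietti and V.~Kostina, ``A lower bound on the
differential entropy of log-concave random vectors with applications,''
\emph{Entropy}, vol.~20, art.~185, 2018.

\bibitem{EK} R.~Eldan and B.~Klartag, ``Dimensionality and the stability
of the Brunn-Minkowski inequality,'' \emph{Ann. Sc. Norm. Super. Pisa Cl.
Sci.}, vol.~13, pp.~975--1007, 2014.

\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}.
Springer, 1966.

\bibitem{GNS} R.~M. Gray, D.~L. Neuhoff, and P.~C. Shields, ``A
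generalization of Ornstein's $\bar d$ distance with applications to
information theory,'' \emph{Ann. Probab.}, vol.~3, pp.~315--328, 1975.

\end{thebibliography}

\end{document}
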